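# Prior Hacking Can Fail in Hybrid Classical–Quantum Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aw and Sidajaya showed that if a finite-dimensional channel has only full-rank outputs, then a suitable prior makes the Petz update send any evidence to any conclusion. We determine the systems to which this "prior hacking" theorem extends. We consider normal states on von Neumann algebras with separable predual, and channels whose outputs are faithful and dominate a fixed positive multiple of the evidence. In finite dimensions this is the original hypothesis. Under it, hacking is always possible between classical systems, and also whenever the input or the output is $B(\mathcal H)$. It can fail for one qubit with a continuous classical register: we construct a noisy measurement for which every prior misses a given conclusion by a fixed trace distance. In general, hacking is always possible if and only if one of the two algebras is atomic or both have commutative diffuse part. Our measurement also has pairs of marginals that admit a Schrödinger bridge but no inference-consistent bridge, and pairs that admit a bridge but no Hermitian one. If the outputs dominate $0.995$ times the evidence, the hacked prior exists and is unique for all pairs of algebras.

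## I. Introduction

An agent who may choose a prior after seeing the data has a great deal of freedom. Aw and Sidajaya [1] formalized this freedom as *prior hacking*. Given a channel $\mathcal E$, evidence $\omega$ and a desired conclusion $\rho$, one looks for a prior whose Bayesian update on $\omega$ is $\rho$. They showed that in finite dimensions such a prior exists whenever all outputs of $\mathcal E$ have full rank, both for Bayes' rule and for the Petz map. They then used the hacked prior to select an *inference-consistent* quantum Schrödinger bridge.

The classical and quantum statements hold for different reasons. The classical one can be proved by a contraction argument [2], which also works on continuous spaces under suitable bounds [3]. The quantum one is topological, as are the related existence proofs of Friedland [4] and Idel [5]. Such arguments need compactness: every noncompact closed convex subset of a Banach space has a Lipschitz self-map without approximate fixed points [6]. The Petz map, however, is defined on general von Neumann algebras [7, 8]. We ask whether its special form keeps every conclusion within reach when neither argument applies.

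It does not. Section II shows that, under a uniform version of the full-rank hypothesis, contraction and compactness together cover a large class of systems (Theorem 1). Channels close enough to erasure onto the evidence can be hacked on every system (Theorem 2). Section III gives our main construction, on a qubit with a continuous classical register, where some conclusions cannot even be approximated (Theorem 3). It follows that the class in Theorem 1 is the largest possible (Theorem 4). The construction also shows that the Hermitian form of the Georgiou–Pavon conjecture, treated in [1, Theorem 5], does not extend to hybrid systems (Theorem 5).

We borrow several ideas. Simon and Tomkowicz [9] used randomly labelled trees to construct a Bayesian game with no measurable approximate equilibrium, and we use the same kind of probability space. Lemma 1 compares two coupled copies of a tree recursion, as in the study of endogeny [10]. Building a prescribed response by adding up elementary ones follows Sonnenschein's treatment of excess demand [11]. The new step is to realize such an obstruction with the Petz update of a qubit.

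## II. General Setting

### A. The Algebraic Formalism

A system is a von Neumann algebra with separable predual. All states, including priors, are normal, and we identify them with their densities. On the hybrid algebra $L^\infty([0,1];M_2)$, a state is a function with values in the positive $2\times2$ matrices, normalized by $\operatorname{Tr}=\int\operatorname{tr}$. On a general algebra we use Haagerup's $L^p$ spaces [12]. The facts we need about them are listed in Appendix A.

Every algebra splits as $\mathcal M=\mathcal M_{\rm a}\oplus\mathcal M_{\rm d}$. The *atomic part* $\mathcal M_{\rm a}$ is a direct sum of algebras $B(\mathcal H)$, and the *diffuse part* $\mathcal M_{\rm d}$ has no minimal projections. We call $\mathcal M$ atomic if $\mathcal M_{\rm d}=0$.

A channel $\mathcal E$ from $\mathcal M$ to $\mathcal N$ is the predual of a normal unital completely positive map $\mathcal E^\dagger:\mathcal N\to\mathcal M$. For a state $\omega$ on $\mathcal N$ and $0<c<1$, we call $(\mathcal E,\omega)$ *$c$-admissible* if

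$$\mathcal E[\xi]\text{ is faithful and }\mathcal E[\xi]\ge c\,\omega\quad\text{for every state }\xi. \tag{1}$$

The pair is *admissible* if this holds for some $c$. In finite dimensions, compactness makes admissibility equivalent to the hypothesis of [1, Theorem 4].

Some uniformity is needed even classically. Let hypothesis $n\ge1$ produce outcome $0$ with probability $2^{-n}$, and outcome $1$ otherwise. To conclude $p(n)=2^{-n}$ from outcome $0$, one would need a constant prior on the positive integers.

### B. Prior Hacking Beyond Finite Dimensions

For faithful $\sigma\ge c\omega$, there is a unique operator $D_\omega(\sigma)$ with

$$\sqrt\sigma\,D_\omega(\sigma)\sqrt\sigma=\omega,\qquad 0\le D_\omega(\sigma)\le 1/c.$$

For matrices it is $\sigma^{-1/2}\omega\sigma^{-1/2}$. The Petz update of a prior $\gamma$ is

$$\hat{\mathcal E}_\gamma[\omega]=\sqrt\gamma\,R_\gamma\sqrt\gamma,\qquad R_\gamma=\mathcal E^\dagger\big[D_\omega(\mathcal E[\gamma])\big].$$

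We call $\gamma$ a *hacked prior* for $\rho$ if $\hat{\mathcal E}_\gamma[\omega]=\rho$. The Cauchy–Schwarz inequality gives

$$\operatorname{Tr}\,\omega D_\omega(\sigma)=\|\sigma^{1/4}D_\omega(\sigma)\sigma^{1/4}\|_2^2\ge 1/\operatorname{Tr}\sigma. \tag{2}$$

Together with (1), this shows that $c\le R_\gamma\le1/c$ for every prior.

For positive invertible $R$, the equation $\sqrt\gamma R\sqrt\gamma=\rho$ has a unique positive solution $\gamma=G_\rho(R)$, determined by

$$R^{1/2}\sqrt\gamma\,R^{1/2}=(R^{1/2}\rho R^{1/2})^{1/2}. \tag{3}$$

If $c\le R\le1/c$, then $c\rho\le G_\rho(R)\le\rho/c$. The map $\Phi(\gamma)=G_\rho(R_\gamma)$ is one step of [1, Algorithm 2].

By (3) and the Powers–Størmer inequality, the mutually inverse maps $\gamma\mapsto\sqrt\gamma R\sqrt\gamma$ and $\rho\mapsto G_\rho(R)$ are uniformly continuous on bounded sets, uniformly over $c\le R\le1/c$. Hence, with both infima taken over states,

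$$\inf_\gamma\|\hat{\mathcal E}_\gamma[\omega]-\rho\|_1=0\iff\inf_\gamma\|\Phi(\gamma)-\gamma\|_1=0. \tag{4}$$

#### Key Theorems on Existence

**Theorem 1.** *Suppose that $\mathcal M$ is atomic, or $\mathcal N$ is atomic, or both $\mathcal M_{\rm d}$ and $\mathcal N_{\rm d}$ are commutative. Then a hacked prior exists for every admissible $(\mathcal E,\omega)$ and every state $\rho$.*

**Theorem 2.** *Let $\mathcal M,\mathcal N$ be any systems. If $(\mathcal E,\omega)$ is $0.995$-admissible, then every state $\rho$ has exactly one hacked prior.*

Both are proved in Appendix A.

## III. Hybrid Setting

### A. A Rule That Cannot Be Followed

Label the vertices of the infinite rooted ternary tree independently and uniformly from $[-\frac12,\frac12]$. Let $(\Omega,\mu)$ be the resulting probability space. For $x\in\Omega$, let $h(x)$ be the label of the root, and let $T_1x,T_2x,T_3x\in\Omega$ be the three labelled subtrees. These four objects are independent, and each $T_i$ preserves $\mu$.

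Let $P_i$ be the adjoint of $f\mapsto f\circ T_i$. It is a positive contraction on $L^1$ and on $L^\infty$, with $P_i1=1$ and $P_i[(f\circ T_i)g]=fP_ig$.

**Lemma 1.** *Every measurable $f:\Omega\to\{\pm1\}$ violates the rule*

$$f(x)=-\operatorname{Maj}\big(f(T_1x),f(T_2x),f(T_3x)\big) \tag{5}$$

*on a set of measure greater than $1/50$.*

*Proof.* Suppose that the measure is $p\le1/50$, and put $m=\int f$. We use $\operatorname{Maj}(a_1,a_2,a_3)=(a_1+a_2+a_3-a_1a_2a_3)/2$. Taking means in (5) gives $|m+(3m-m^3)/2|\le2p$, so $|m|\le p$.

Obtain $x^t$ from $x$ by resampling each label independently with probability $t$, and put $r(t)=\mathbb E f(x)f(x^t)$. Approximating $f$ in $L^2$ by functions of finitely many labels shows that $r$ is a uniform limit of polynomials. Since $r(0)=1$ and $r(1)=m^2$, we can choose $t$ with $r=r(t)=1/2$.

The three pairs $(f(T_ix),f(T_ix^t))$ are independent. The expected product of their two majorities is therefore

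$$\tfrac14(3r+6m^2-6rm^2+r^3)=\tfrac{13}{32}+\tfrac34m^2.$$

This differs from $r$ by at most $4p$. Thus $3/32\le4p+3p^2/4$, a contradiction. ∎

We will build a channel for which an approximate hacked prior would give an approximate solution of (5).

### B. Three Kinds of Qubit Cell

Fix a *rule* $\mathcal D\in\{G,D\}$. The rule $G$ will describe a qubit at the input of a channel, and $D$ a qubit at the output.

A *cell* consists of a weight $m>0$, a qubit state $\varrho$, and real positive semidefinite $2\times2$ matrices $A_0,A_1,A_2$, one for each of its three *terminals*. Given potentials $z_0,z_1,z_2\ge0$ and a real positive definite noise matrix $J$, set

$$Z=\sum_jz_jA_j+J,\qquad W=m\,\mathcal D_\varrho(Z).$$

The *load* on terminal $j$ is $z_j\operatorname{tr}A_jW$. Under either rule $\operatorname{tr}ZW=m$. So the three loads and $\operatorname{tr}JW$ are nonnegative and sum to $m$.

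For small $\theta>0$, let $v_j=(1,\theta t_j)^{\mathsf T}$ with $(t_0,t_1,t_2)=(0,1,-1)$. We use the following cells, where $a>0$ is a parameter and $s_0=\sqrt{2/3}$.

| Cell | $A_0$ | $A_1$ | $A_2$ | $\varrho'$ |
|---|---|---|---|---|
| Classical | $a\mathbb 1$ | $\mathbb 1$ | $0$ | $\mathbb 1/2$ |
| Inverter | $a\,v_0v_0^{\mathsf T}$ | $v_1v_1^{\mathsf T}$ | $0$ | $\operatorname{diag}(\frac13,\frac23)$ |
| Coupler | $v_0v_0^{\mathsf T}$ | $v_1v_1^{\mathsf T}$ | $v_2v_2^{\mathsf T}$ | $\frac13\begin{pmatrix}1&-s_0\\-s_0&2\end{pmatrix}$ |

Under the rule $D$, take $\varrho=\varrho'$. Under the rule $G$, write $\varrho'=L^{\mathsf T}L$ with $L$ lower triangular with positive diagonal, and take $\varrho=LL^{\mathsf T}$. Finally, put $\ell_a(V)=e^V/(e^V+a)$.

**Lemma 2.** *Let $\theta\to0$, with $J\le2\theta^3$ and $(z_0,z_1,z_2)$ in a fixed compact subset of $(0,\infty)^3$. Put $V_j=\log(z_j/z_0)$. Under both rules, and uniformly, $\operatorname{tr}JW=o(1)$, and the loads on terminals $1$ and $2$ are within $o(1)$ of $m$ times*

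- $(\ell_a(V_1),\,0)$ *for a classical cell;*
- $((2-\ell_a(V_1))/3,\,0)$ *for an inverter;*
- $(S_1(V_1,V_2),\,S_2(V_1,V_2))$ *for a coupler.*

*Here $S_1,S_2:\mathbb R^2\to[0,1]$ are fixed smooth functions with*

$$\partial_2S_1(0,0)=\tfrac1{27},\qquad\partial_1S_2(0,0)=0. \tag{6}$$

The proof is in Appendix B.1. The classical cell follows Bayes' rule, and its load increases with its potential. The inverter responds in the opposite direction. The coupler acts in one direction only: to first order, terminal $2$ affects terminal $1$ and is not affected by it.

### C. The Network

Fix a small $\eta\in(0,1/10)$. We choose a finite family $I$ of cells and place a copy of it at every $x\in\Omega$. Terminal $0$ of each cell is attached to a common extra point $*$. Terminal $1$ is attached to $x$, and terminal $2$ of cell $k$ to $T_{i_k}x$. The index $i_k$ matters only for couplers.

We describe the family through the limiting loads of Lemma 2. A measurable function $V:\Omega\to\mathbb R$ plays the role of $\log(z/z_*)$.

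*Couplers.* Take three couplers of weight $m=27/\eta$, with indices $1,2,3$. Their limiting load on $\Omega$ is

$$\mathcal C[V]=m\sum_{i=1}^3\Big(S_1(V,V\circ T_i)+P_i\big[S_2(V,V\circ T_i)\big]\Big)\in[0,6m].$$

Put $\psi(v)=3m(S_1(v,0)+S_2(0,v))$ for $|v|\le2\eta$, and extend $\psi$ continuously by constants. It also takes values in $[0,6m]$.

*A wall.* Let $\kappa$ be continuous and nondecreasing, zero on $[-\eta,\eta]$, and equal to $\pm(6m+2)$ for $\pm v\ge\eta+\eta^2$. For $a\ne a'$ we have

$$\ell_a\ell_{a'}=\frac{a\ell_a-a'\ell_{a'}}{a-a'}.$$

The closed span of $1$ and the $\ell_a$ is therefore an algebra. By the Stone–Weierstrass theorem it is $C([-\infty,\infty])$. Choose a finite sum

$$\varphi=b_0+\sum_kb_k\ell_{a_k}\quad\text{with}\quad\|\varphi-(\kappa-\psi)\|_\infty\le\eta.$$

For each $b_k>0$ in the sum, take a classical cell of weight $b_k$. For each $b_k<0$, take an inverter of weight $3|b_k|$. In both cases use the parameter $a_k$. The total limiting load of these cells is $\varphi(V)+b$ for some constant $b$.

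*Guards.* Let $M_0$ be the total weight chosen so far, and put $H=4M_0+2|b|+6$. Add two classical cells of weight $H$, with parameters $K$ and $1/K$. Their limiting load is $H+\chi(V)$, where $\chi=H(\ell_K+\ell_{1/K}-1)$ is odd and increasing. Take $K>1$ so large that $|\chi|\le\eta$ on $[-2\eta,2\eta]$.

The total weight is now $M=M_0+2H$, and none of these choices depends on $\theta$. Define the limiting load and its target by

$$\mathcal L[V]=\mathcal C[V]+\varphi(V)+\chi(V)+H+b,\qquad q=H+b+h.$$

**Lemma 3.** *If $\eta$ is small enough, then $\inf_V\|\mathcal L[V]-q\|_{L^1(\Omega)}>0$.*

*Proof.* Suppose that the infimum is zero. Where $V\ge\eta+\eta^2$, we have

$$\mathcal L[V]-q\ge-6m+(6m+2-\eta)-\tfrac12\ge1.$$

Likewise $\mathcal L[V]-q\le-1$ where $V\le-\eta-\eta^2$. Along a minimizing sequence, the measure of these two sets tends to zero. All loads are bounded, so truncating $V$ changes $\mathcal L[V]$ by $o(1)$ in $L^1$. Hence there is a $V$ with $|V|\le\eta+\eta^2$ and $\|\mathcal L[V]-q\|_1\le\eta$.

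Put $u=V/\eta$. All implied constants below are absolute. By (6), for $|v|,|v'|\le2\eta$,

$$S_1(v,v')=S_1(v,0)+v'/27+O(\eta^2),\qquad S_2(v,v')=S_2(0,v')+O(\eta^2).$$

Thus $\mathcal C[V]=\psi(V)+\sum_iu\circ T_i+O(\eta)$, and so

$$\|\kappa(V)+Y\|_1=O(\eta),\qquad Y=\sum_iu\circ T_i-h.$$

Since $h$ is uniform and independent of the subtrees, $\mu(|Y|\le\sqrt\eta)\le2\sqrt\eta$. Markov's inequality gives $\mu(|\kappa(V)+Y|>\sqrt\eta)=O(\sqrt\eta)$. Outside these two sets, $\kappa(V)$ is nonzero and has the sign of $-Y$. There, $1\le|u|\le1+\eta$ and $\operatorname{sgn}u=-\operatorname{sgn}Y$.

Let $f=\operatorname{sgn}u$, with $\operatorname{sgn}0=1$. If none of $x,T_1x,T_2x,T_3x$ is exceptional, then

$$\Big|Y(x)-\sum_if(T_ix)\Big|\le\tfrac12+3\eta<1,$$

so (5) holds at $x$. Thus (5) fails only on a set of measure $O(\sqrt\eta)$. For small $\eta$ this contradicts Lemma 1. ∎

Fix such an $\eta$. We now return to $\theta>0$. Give the point $*$ unit mass, and define

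$$\mathcal A=L^\infty(\Omega\sqcup\{*\}),\qquad\mathcal Q=L^\infty(\Omega\times I;M_2)\cong L^\infty([0,1];M_2).$$

For a function $z$ on $\Omega\sqcup\{*\}$, put $\bar z=z_*+\int_\Omega z$ and

$$(\Lambda z)_k(x)=z_*A_{k0}+z(x)A_{k1}+z(T_{i_k}x)A_{k2}.$$

The map $\Lambda$ is positive and is bounded on $L^1$ and on $L^\infty$. On $\Omega$, its adjoint is

$$\Lambda^\dagger W=\sum_k\big(\operatorname{tr}A_{k1}W_k+P_{i_k}[\operatorname{tr}A_{k2}W_k]\big).$$

So $z\Lambda^\dagger W$ is the total load placed on $\Omega$ by the cells.

**Lemma 4.** *There are $\theta,\varepsilon,\delta>0$ such that the following holds under both rules. Let $z\ge0$ with $\bar z=1$, and let $J_k(x)$ be measurable real symmetric matrices with $\varepsilon\le J_k\le2\varepsilon$. Put $W_k=m_k\mathcal D_{\varrho_k}((\Lambda z)_k+J_k)$. Then*

$$\big\|z\,(\Lambda^\dagger W+\varepsilon\operatorname{Tr}W)-q\big\|_{L^1(\Omega)}\ge\delta. \tag{7}$$

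The proof, in Appendix B.2, uses the guards to confine the potentials to a range where Lemma 2 applies.

### D. Channels That Cannot Be Hacked

Fix these parameters. Put $\Lambda_\varepsilon z=\Lambda z+\varepsilon\bar z\mathbb 1$, so that $\Lambda_\varepsilon^\dagger W=\Lambda^\dagger W+\varepsilon\operatorname{Tr}W$. Choose $\zeta>0$ with $\zeta\Lambda_\varepsilon1\le\frac12$ and $\zeta\Lambda_\varepsilon^\dagger\mathbb 1\le\frac12$, and put $Q=\mathbb 1-\zeta\Lambda_\varepsilon1$. Define

$$\mathcal E_1[\xi]=\zeta\Lambda_\varepsilon^\dagger\xi\ \oplus\ \operatorname{Tr}Q\xi,\qquad
\mathcal E_2[z]=\zeta\Lambda_\varepsilon z\ \oplus\ \int z\,(1-\zeta\Lambda_\varepsilon^\dagger\mathbb 1).$$

The first is a measurement, from $\mathcal Q$ to $\mathcal A\oplus\mathbb C$. The second is a preparation, from $\mathcal A$ to $\mathcal Q\oplus\mathbb C$. Both are positive and trace preserving. They are completely positive because one side is commutative.

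All their output states are bounded below by a fixed positive multiple of the identity. Call a state *regular* if its density is bounded above and below by positive multiples of the identity. Then all regular evidence is admissible for these channels.

**Theorem 3.** *For $\mathcal E=\mathcal E_1$ and for $\mathcal E=\mathcal E_2$, there are regular states $\rho,\omega$ such that*

$$\inf_\gamma\|\hat{\mathcal E}_\gamma[\omega]-\rho\|_1>0.$$

*The same holds for an extension of $\mathcal E_1$ to the input $\mathcal Q\oplus\mathbb C$, whose outputs are again uniformly bounded below.*

*Proof.* Set $q_*=M-H-b>0$, so that $q/M$ is a state on $\mathcal A$. Let $\pi_{\mathcal D}=(m_k\varrho_k/M)_k$ be the state on $\mathcal Q$ given by the cells under the rule $\mathcal D$. When $J=\varepsilon\bar z\mathbb 1$, the left side of (7) is unchanged by rescaling $z$. In that case (7) holds for every nonzero integrable $z\ge0$.

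For $\mathcal E_2$, take $\omega=\pi_D\oplus0$ and $\rho=q/M$. The update of a prior $z$ is $z\Lambda_\varepsilon^\dagger W/M$, where $W_k=m_kD_{\varrho_k}((\Lambda_\varepsilon z)_k)$. By (7), its distance from $\rho$ is at least $\delta/M$.

For $\mathcal E_1$, take $\omega=(q/M)\oplus0$ and $\rho=\pi_G$. Given a prior $\gamma$, put

$$z=q/\Lambda_\varepsilon^\dagger\gamma\le\|q\|_\infty/\varepsilon.$$

Then $R_\gamma=\Lambda_\varepsilon z/M$, so $\Phi(\gamma)_k=m_kG_{\varrho_k}((\Lambda_\varepsilon z)_k)$. By (7),

$$\delta\le\|z\Lambda_\varepsilon^\dagger(\Phi(\gamma)-\gamma)\|_1\le C\|\Phi(\gamma)-\gamma\|_1,$$

with $C$ independent of $\gamma$. Now apply (4). To add a summand $\mathbb C$ to the input, let $\Lambda z$ and $\rho$ vanish on it. Then $\Phi(\gamma)$ vanishes there too, and the argument is unchanged.

Finally, mix $\rho$ and $\omega$ with a small amount of the normalized identity to make them regular. A positive gap remains, because every Petz map is a contraction in trace norm. ∎

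These two examples account for every case that Theorem 1 leaves out.

**Theorem 4.** *For von Neumann algebras $\mathcal M,\mathcal N$ with separable predual, the following are equivalent.*

1. *A hacked prior exists for every admissible $(\mathcal E,\omega)$ and every state $\rho$.*
2. *For every admissible $(\mathcal E,\omega)$ with $\omega$ faithful, and every faithful $\rho$, we have $\inf_\gamma\|\hat{\mathcal E}_\gamma[\omega]-\rho\|_1=0$.*
3. *One of $\mathcal M,\mathcal N$ is atomic, or both $\mathcal M_{\rm d}$ and $\mathcal N_{\rm d}$ are commutative.*

*Proof.* Theorem 1 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. Appendix C proves $2\Rightarrow3$ by embedding the examples of Theorem 3. ∎

For channels from a system to itself, the prior hacking theorem therefore holds exactly for direct sums of an atomic algebra and a commutative algebra. It fails for $L^\infty[0,1]\otimes M_2$ and for every factor of type II or III with separable predual.

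### E. Hybrid Schrödinger Bridges & Prior Hacking

Following [1, 2], a *bridge* from $\rho$ to $\omega$ over $\mathcal E$ is a channel $\beta\,\mathcal E[\alpha^{-1}\cdot\alpha^{-\dagger}]\,\beta^\dagger$, with $\alpha,\beta$ invertible, such that for some $\xi,\Xi$,

$$\rho=\alpha\xi\alpha^\dagger,\qquad\omega=\beta\mathcal E[\xi]\beta^\dagger,\qquad\mathcal E^\dagger[\Xi]=\alpha^\dagger\alpha,\qquad\Xi=\beta^\dagger\beta. \tag{8}$$

It is *Hermitian* if $\alpha=\sqrt{\mathcal E^\dagger[\Xi]}$ and $\beta=\sqrt\Xi$. It is *inference-consistent* if $\alpha=\sqrt\rho\,\gamma^{-1/2}$ and $\beta=\sqrt\omega\,\mathcal E[\gamma]^{-1/2}$ for a hacked prior $\gamma$.

**Theorem 5.** *Over $\mathcal E_1$, every pair of regular states is joined by a bridge. Some regular pair has no inference-consistent bridge, and some regular pair has no Hermitian bridge.*

The proof is in Appendix D.

## IV. Concluding Discussion

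#### What Limits a Prior Hacker

In finite dimensions, a conclusion can be out of reach only if the channel forbids some transition. Our channels forbid none, and for $\mathcal E_1$ a bridge between the two marginals exists. The obstruction is that a hacked prior would have to encode a measurable solution of (5).

This separates the two manipulations compared in [1]. On a hybrid system, an agent may be able to protect a belief by rescaling the process, and yet be unable to do so by choosing a prior.

#### Avenues for Future Work

Our gap and our admissibility constant come from limiting arguments, and we have not estimated them. Theorems 2 and 3 show that the threshold of $c$ above which hacking is always possible lies strictly between $0$ and $1$. Its value is open. So is the question of whether all updates can be kept almost orthogonal to the conclusion.

The proof of Theorem 1 also works whenever $\mathcal E$ sends order intervals to relatively compact sets. Our channels escape this through their sharp transitions between $x$ and the points $x,T_ix$. We do not know which factors of type II or III admit counterexamples under the two-sided bound $c\omega\le\mathcal E[\xi]\le\omega/c$.

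## Appendix A: Proofs for Theorems 1 and 2

### 1. Standard Facts

Write $d(\phi,\phi')=\|\sqrt\phi-\sqrt{\phi'}\|_2$. Besides Hölder's inequality and cyclicity of $\operatorname{Tr}$, we use the following.

**(F1)** If $0\le\phi\le C\phi'$, then $\sqrt\phi=a\sqrt{\phi'}$ for some $a$ in the algebra with $\|a\|\le\sqrt C$. If $\phi$ is faithful, then $\sqrt\phi\,y\sqrt\phi=0$ implies $y=0$ [12].

**(F2)** The Powers–Størmer inequality and its converse [13] state that

$$d(\phi,\phi')^2\le\|\phi-\phi'\|_1\le d(\phi,\phi')\,\|\sqrt\phi+\sqrt{\phi'}\|_2.$$

**(F3)** For $A,B\in L^2$, we have $\||A|-|B|\|_2\le\sqrt2\|A-B\|_2$ [14]. This holds in every Haagerup space. Indeed, polar decomposition and Cauchy–Schwarz give

$$|\operatorname{Tr}A^\dagger B|^2\le\operatorname{Tr}(|A||B|)\operatorname{Tr}(|A^\dagger||B^\dagger|),$$

and hence $\||A|-|B|\|_2^2+\||A^\dagger|-|B^\dagger|\|_2^2\le2\|A-B\|_2^2$.

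**(F4)** On an atomic algebra, every order interval $\{0\le\xi\le\phi\}$ is norm compact. Indeed, take finite-rank projections $e_n\uparrow1$. Then, uniformly on the interval,

$$\|\xi-e_n\xi e_n\|_1\le2\big(\operatorname{Tr}\phi\cdot\operatorname{Tr}\phi(1-e_n)\big)^{1/2}\to0.$$

### 2. Two Lipschitz Estimates

For self-adjoint $y$ and $\phi\ge0$, define the real seminorm

$$|y|_\phi=\inf\{\|b\sqrt\phi\|_2:\ y=b+b^\dagger\}.$$

If $\phi\le C\phi'$, then $|y|_\phi\le\sqrt C|y|_{\phi'}$. For a state $\phi$, we have $|\operatorname{Tr}\phi y|\le2|y|_\phi$ and $|\mathbb 1|_\phi\le\frac12$. The Kadison–Schwarz inequality gives $|\mathcal E^\dagger[y]|_\phi\le|y|_{\mathcal E[\phi]}$.

**Lemma 5.** *For faithful $\sigma,\sigma'\ge c\omega$ and for $c\le R,R'\le1/c$,*

$$|D_\omega(\sigma)-D_\omega(\sigma')|_\sigma\le c^{-1}d(\sigma,\sigma'),$$

$$d(G_\rho(R),G_\rho(R'))\le(1+\sqrt2)\,c^{-5/2}\,|R-R'|_\rho.$$

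*Proof.* By (F1), write $\sqrt\omega=a\sqrt\sigma=a'\sqrt{\sigma'}$ with $\|a\|,\|a'\|\le c^{-1/2}$. Then

$$D_\omega(\sigma)-D_\omega(\sigma')=a^\dagger a-a'^\dagger a'=b+b^\dagger,\qquad b=\tfrac12(a+a')^\dagger(a-a').$$

Since $b\sqrt\sigma=\frac12(a+a')^\dagger a'(\sqrt{\sigma'}-\sqrt\sigma)$, the first estimate follows.

For the second, take any decomposition $R-R'=b+b^\dagger$. Let $X=\sqrt{G_\rho(R)}$ and $X'=\sqrt{G_\rho(R')}$, and put

$$P=R^{1/2}XR^{1/2},\qquad P'=R^{1/2}X'R^{1/2},\qquad C=R^{-1/2}bX'R^{1/2}.$$

From $XRX=X'R'X'$ we get $P'^2-P^2=P'C+C^\dagger P'$, that is,

$$|P'-C|^2=P^2+C^\dagger C.$$

By (F2), $\|P-|P'-C|\|_2\le\|C\|_2$. By (F3), $\||P'-C|-P'\|_2\le\sqrt2\|C\|_2$. Finally, $\|X-X'\|_2\le c^{-1}\|P-P'\|_2$, and $X'^2\le\rho/c$ gives $\|C\|_2\le c^{-3/2}\|b\sqrt\rho\|_2$. ∎

### 3. An Unnormalized Iteration

Put $\mathcal E'[\xi]=\mathcal E[\xi]-c\omega\operatorname{Tr}\xi$. This map is positive, and $\mathcal E'^\dagger[\mathbb 1]=(1-c)\mathbb 1$. With the faithful state $\nu=\mathcal E[\rho]$, define the closed convex sets

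$$\mathsf K=\{\gamma:c\rho\le\gamma\le\rho/c\},\qquad\mathsf L=\{\sigma:\sigma\ge c\omega,\ c\nu\le\sigma\le\nu/c\}.$$

For $\gamma\in\mathsf K$, $\sigma\in\mathsf L$ and $t\in[1,1/c]$, set

$$\sigma(\gamma)=c\omega+\mathcal E'[\gamma],\qquad t(\sigma)=\max\{1,\operatorname{Tr}\omega D_\omega(\sigma)\},$$

$$R(\sigma,t)=ct+\mathcal E'^\dagger[D_\omega(\sigma)],\qquad F(\sigma,t)=G_\rho(R(\sigma,t)).$$

Then $\sigma(\gamma)\in\mathsf L$, $t(\sigma)\in[1,1/c]$ and $c\le R(\sigma,t)\le1/c$. Hence

$$\Psi(\gamma)=F\big(\sigma(\gamma),t(\sigma(\gamma))\big)$$

maps $\mathsf K$ to itself.

*The fixed points of $\Psi$ are exactly the hacked priors.* A hacked prior lies in $\mathsf K$, and (2) shows that it is fixed. Conversely, let $\gamma$ be fixed, and put $\Gamma=D_\omega(\sigma(\gamma))$ and $t_0=\operatorname{Tr}\omega\Gamma$. Then

$$1=\operatorname{Tr}\gamma R=ct\operatorname{Tr}\gamma+\operatorname{Tr}(\sigma-c\omega)\Gamma=ct\operatorname{Tr}\gamma+1-ct_0. \tag{A1}$$

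Thus $\operatorname{Tr}\gamma=t_0/t\le1$, and so $\operatorname{Tr}\sigma\le1$. By (2), $t_0\ge1$. Therefore $t=t_0$, $\operatorname{Tr}\gamma=1$ and $R=R_\gamma$, as required.

*Continuity.* By Lemma 5, $D_\omega(\sigma)-D_\omega(\sigma')$ has size at most $c^{-3/2}d(\sigma,\sigma')$ in both $|\cdot|_\nu$ and $|\cdot|_\omega$. Since $\mathcal E'^\dagger[y]=\mathcal E^\dagger[y]-c\operatorname{Tr}\omega y$, we obtain

$$|t(\sigma)-t(\sigma')|\le2c^{-3/2}d(\sigma,\sigma'),$$

$$|R(\sigma,t)-R(\sigma',t')|_\rho\le2c^{-3/2}d(\sigma,\sigma')+\tfrac12|t-t'|.$$

By Lemma 5 and (F2), the maps $t(\cdot)$, $F$ and $\Psi$ are norm continuous. Moreover, since $3(1+\sqrt2)<8$,

$$d(\Psi(\gamma),\Psi(\gamma'))\le8c^{-4}d(\sigma(\gamma),\sigma(\gamma')). \tag{A2}$$

### 4. Proof for Theorem 1

If $\mathcal M$ is atomic, then $\mathsf K$ is compact by (F4). If $\mathcal N$ is atomic, then $\mathsf L$ is compact. In either case $\Psi(\mathsf K)$ is relatively compact, and Schauder's theorem gives a fixed point.

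Now suppose that both diffuse parts are commutative. Subscripts ${\rm a}$ and ${\rm d}$ denote atomic and diffuse components. Freeze a parameter

$$p=(\gamma_{\rm a},\sigma_{\rm a},t)\in\mathsf K_{\rm a}\times\mathsf L_{\rm a}\times[1,1/c].$$

This parameter set is compact and convex. For $g\in\mathsf K_{\rm d}$, define

$$\sigma_p(g)=\sigma_{\rm a}\oplus\sigma(\gamma_{\rm a}\oplus g)_{\rm d},\qquad
\Psi_p(g)=F(\sigma_p(g),t)_{\rm d}=\frac{\rho_{\rm d}}{R(\sigma_p(g),t)_{\rm d}}.$$

Suppose that $g'\le\lambda g$ with $\lambda\ge1$. Then $\sigma_p(g')_{\rm d}\le\lambda\sigma_p(g)_{\rm d}$. The atomic components agree and the diffuse ones commute, so $D_\omega(\sigma_p(g))\le\lambda D_\omega(\sigma_p(g'))$. The corresponding operators $R,R'$ therefore satisfy $R-ct\le\lambda(R'-ct)$. Since $ct\ge c^2R'$, this gives

$$R\le\lambda'R',\qquad\Psi_p(g')\le\lambda'\Psi_p(g),\qquad\lambda'=1+(1-c^2)(\lambda-1). \tag{A3}$$

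Any two elements of $\mathsf K_{\rm d}$ are within a factor $c^{-2}$ of each other. By (A3), the iterates $\Psi_p^n(\rho_{\rm d})$ converge in $L^1$, uniformly in $p$. Their limit $g(p)$ is fixed by $\Psi_p$ and depends continuously on $p$.

Write $\sigma^p=\sigma_p(g(p))$. By Schauder's theorem, the continuous map

$$p\mapsto\big(F(\sigma^p,t)_{\rm a},\ \sigma(\gamma_{\rm a}\oplus g(p))_{\rm a},\ t(\sigma^p)\big)$$

has a fixed point. At this point, $\gamma_{\rm a}\oplus g(p)$ is fixed by $\Psi$. ∎

### 5. Proof for Theorem 2

The Bures distance $d_B(\phi,\phi')$ is the infimum of $\|A-B\|_2$ over $AA^\dagger=\phi$ and $BB^\dagger=\phi'$. By (F3), $d_B\le d\le\sqrt2\,d_B$. Alberti's formula [15] can be written as

$$d_B(\phi,\phi')^2=\sup_a\big[\operatorname{Tr}\phi(1-a)+\operatorname{Tr}\phi'(1-a^{-1})\big],$$

where $a$ ranges over positive invertible elements.

The map $\Theta=\mathcal E'^\dagger/(1-c)$ is positive and unital, so $\Theta[a^{-1}]\ge\Theta[a]^{-1}$ by Choi's inequality [16]. Also $\operatorname{Tr}\omega(2-a-a^{-1})\le0$. Substituting $\sigma(\gamma)$ and $\sigma(\gamma')$ into Alberti's formula gives

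$$d_B(\sigma(\gamma),\sigma(\gamma'))^2\le(1-c)\,d_B(\gamma,\gamma')^2.$$

By (A2), $\Psi$ has Lipschitz constant at most $8c^{-4}\sqrt{2(1-c)}$ on the complete metric space $(\mathsf K,d)$. For $c=0.995$ this is less than $0.82$, so $\Psi$ has exactly one fixed point. ∎

## Appendix B: Proofs for the Network

### 1. Proof for Lemma 2

For a classical cell, both rules give $W=mZ^{-1}/2$, and the claim follows.

For the other cells, it suffices by compactness to consider convergent sequences of potentials. Let $(y_0,y_1,y_2)$ be $(az_0,z_1,0)$ for an inverter and $(z_0,z_1,z_2)$ for a coupler. Put $y=\sum_jy_j$ and $w_j=y_j/y$. Let $\bar t$ and $s>0$ be the mean and standard deviation of $(t_j)$ under $w$, and set $\tau_j=(t_j-\bar t)/s$.

With $\Delta=\operatorname{diag}(1,\theta)$, write $Z=\Delta CC^{\mathsf T}\Delta$, where $C$ is lower triangular with positive diagonal. Since $\|\Delta^{-1}J\Delta^{-1}\|\le2\theta$,

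$$C=\sqrt y\begin{pmatrix}1&0\\\bar t&s\end{pmatrix}+o(1).$$

Under the rule $D$, put $O=Z^{-1/2}\Delta C$. Then $O\in SO(2)$, and $\Delta CO^{\mathsf T}=Z^{1/2}$ is positive definite.

Under the rule $G$, put $X=\sqrt{G_\varrho(Z)}$ and $O=L^{-1}X\Delta C$. Since $XZX=LL^{\mathsf T}$, again $O\in SO(2)$. Now $L^{\mathsf T}\Delta CO^{\mathsf T}=L^{\mathsf T}X^{-1}L$ is positive definite.

We have $\Delta C=\sqrt y\,e_1e_1^{\mathsf T}+o(1)$ and $L^{\mathsf T}e_1=L_{11}e_1$. So under either rule, every limit point $O_\infty$ makes $e_1(O_\infty e_1)^{\mathsf T}$ symmetric and positive semidefinite. This forces $O_\infty e_1=e_1$, and hence $O\to\mathbb 1$.

Under both rules,

$$\Delta\,\mathcal D_\varrho(Z)\,\Delta=C^{-\mathsf T}O^{\mathsf T}\varrho'OC^{-1}.$$

The load on terminal $j$ is therefore

$$m\,w_j\,(1,\tau_j)\,\varrho'\,(1,\tau_j)^{\mathsf T}+o(1).$$

The main terms sum to $m$, because $\sum w_j\tau_j=0$ and $\sum w_j\tau_j^2=1$. Hence $\operatorname{tr}JW\to0$.

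For an inverter, $w_1=\ell_a(V_1)$ and $\tau_1^2=(1-w_1)/w_1$. The limiting load on terminal $1$ is $m(2-w_1)/3$.

For a coupler, $S_j=w_jg(\tau_j)$ with $g(\tau)=(1-2s_0\tau+2\tau^2)/3$. At $V_1=V_2=0$ we have $w_j=\frac13$, $\bar t=0$, $s=s_0$, and

$$\partial_2w_1=\partial_1w_2=-\tfrac19,\qquad\partial_1\bar t=-\partial_2\bar t=\tfrac13,\qquad\partial_1s^2=\partial_2s^2=\tfrac19.$$

Thus $\tau_1=-\tau_2=1/s_0$ and $\partial_2\tau_1=-\partial_1\tau_2=1/(4s_0)$. It follows that

$$g(\tau_1)=\tfrac23,\qquad g(\tau_2)=2,\qquad g'(\tau_1)\partial_2\tau_1=\tfrac13,\qquad g'(\tau_2)\partial_1\tau_2=\tfrac23.$$

Therefore $\partial_2S_1=-\frac2{27}+\frac19=\frac1{27}$ and $\partial_1S_2=-\frac29+\frac29=0$. ∎

### 2. Proof for Lemma 4

Put $\varepsilon=\theta^3$, and suppose that no $\theta$ works. Then, along a sequence $\theta\to0$ and under one fixed rule, there are $z$ and $J$ whose error

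$$e=z(\Lambda^\dagger W+\varepsilon\operatorname{Tr}W)-q$$

satisfies $\|e\|_{L^1(\Omega)}\le\theta\varepsilon$. The set $B=\{x\in\Omega:|e(x)|>1\}$ has measure at most $\theta\varepsilon$.

We first record some bounds. A guard with parameter $a$ places a load between

$$\frac{Hz(x)}{z(x)+az_*+2\varepsilon}\quad\text{and}\quad\frac{Hz(x)}{z(x)+az_*+\varepsilon}$$

on $x$. All the other cells together place a load between $0$ and $2M_0$. Also, for small $\theta$,

$$1\le\frac H{1+2\varepsilon}\le\operatorname{Tr}W\le\frac M\varepsilon.$$

The lower bound is Jensen's inequality for the guard with $a=1/K$. The upper bound follows from $\operatorname{tr}J_kW_k\le m_k$.

*The potentials are bounded above outside $B$.* If $z(x)\ge3(Kz_*+2\varepsilon)$, the guards contribute at least $3H/2$. Then $e(x)\ge H/2-|b|-\frac12>1$, so $x\in B$.

*The potential $z_*$ is bounded below.* All loads are nonnegative, so

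$$\varepsilon\int_Bz\le\int_Bq+\|e\|_1=O(\theta\varepsilon).$$

With the previous step, this gives $1=\bar z\le(1+3K)z_*+O(\theta)$.

*The potentials are bounded below outside $B$.* Suppose that $z(x)\le z_*\min\{1/(4K),1/M\}$. The guards then contribute at most $H/2$, and $z(x)\varepsilon\operatorname{Tr}W\le1$. Thus

$$e(x)\le-H/2+2M_0+|b|+\tfrac32<-1,$$

so $x\in B$.

Define $V=\log(z/z_*)$ outside $B$ and $V=0$ on $B$. Let $B'=B\cup\bigcup_iT_i^{-1}B$, so that $\mu(B')\to0$. Outside $B'$, the potentials of every cell lie in a fixed compact subset of $(0,\infty)^3$, and Lemma 2 applies. On $B'$, the loads and $\operatorname{tr}J_kW_k$ are bounded by the weights. Since each $P_i$ is an $L^1$ contraction,

$$\|z\Lambda^\dagger W-\mathcal L[V]\|_{L^1(\Omega)}\to0,\qquad\varepsilon\operatorname{Tr}W\to0.$$

As $\bar z=1$, it follows that $\|\mathcal L[V]-q\|_{L^1(\Omega)}\to0$. This contradicts Lemma 3. ∎

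## Appendix C: Proof for Theorem 4

Suppose that condition 3 fails. Then both diffuse parts are nonzero and at least one is noncommutative. Call a unital subalgebra *expected* if it is the range of a faithful normal conditional expectation.

### 1. Finding the Subalgebras

Every diffuse algebra with separable predual has a faithful normal state with diffuse centralizer [17, Lemma 2.1]. A maximal abelian subalgebra of that centralizer is isomorphic to $L^\infty[0,1]$. It is invariant under the modular group, so it is expected by Takesaki's theorem [18].

Suppose that $\mathcal M_{\rm d}\ne0$, and take a nonzero projection $e\in\mathcal M_{\rm d}$ with $e\ne1$. Apply the preceding fact to $e\mathcal Me$, and use a faithful state on the complementary corner. This gives an expected copy of $L^\infty[0,1]\oplus\mathbb C\cong\mathcal A$ in $\mathcal M$. Averaging over a subinterval gives an expected copy of $\mathcal A\oplus\mathbb C$ as well.

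If $\mathcal M_{\rm d}$ is noncommutative, it contains nonzero orthogonal equivalent projections $e,e'$. After shrinking them, we may assume that $e+e'\ne1$. Since

$$(e+e')\mathcal M(e+e')\cong e\mathcal Me\otimes M_2,$$

the same argument gives an expected copy of $\mathcal Q\oplus\mathbb C$.

These statements apply to $\mathcal N$ too. So there are expected subalgebras $\mathcal M_0\subset\mathcal M$ and $\mathcal N_0\subset\mathcal N$ that carry one of the examples $(\mathcal E_0,\rho_0,\omega_0)$ of Theorem 3.

### 2. Transferring the Example

Let $\Pi_{\mathcal M},\Pi_{\mathcal N}$ be the expectations, and define

$$\mathcal E[\xi]=\mathcal E_0[\xi|_{\mathcal M_0}]\circ\Pi_{\mathcal N},\qquad\rho=\rho_0\circ\Pi_{\mathcal M},\qquad\omega=\omega_0\circ\Pi_{\mathcal N}.$$

The states $\rho,\omega$ are faithful, and $(\mathcal E,\omega)$ is admissible.

Composition with a faithful normal expectation induces isometric inclusions of Haagerup $L^p$ spaces that respect products, adjoints and square roots [19, Section 2]. For any prior $\gamma$ with restriction $\gamma_0$ to $\mathcal M_0$, we therefore have $R_\gamma=R_{\gamma_0}\in\mathcal M_0$. By (3), $\Phi(\gamma)=\Phi_0(\gamma_0)\circ\Pi_{\mathcal M}$. Restricting to $\mathcal M_0$ gives

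$$\|\Phi(\gamma)-\gamma\|_1\ge\|\Phi_0(\gamma_0)-\gamma_0\|_1.$$

By Theorem 3 and (4), the right side is bounded away from zero. Applying (4) again shows that condition 2 fails. ∎

## Appendix D: Proof for Theorem 5

The pair given by Theorem 3 has no hacked prior, and hence no inference-consistent bridge. We prove the other two claims.

### 1. Bridges Exist

We use a triangular form of the scaling, an idea taken from Franks [20]. Let $\rho,\omega$ be regular, and let $(\mathcal E_1,\omega)$ be $c$-admissible. At each point of $\Omega\times I$, let $r_1\ge r_2$ be the eigenvalues of $\rho$, and define

$$\mathcal T(R)=r_2R^{-1}+(r_1-r_2)\frac{e_1e_1^{\mathsf T}}{R_{11}}.$$

This map reverses order and is homogeneous of degree $-1$. The matrix $R^{1/2}\mathcal T(R)R^{1/2}$ has eigenvalues $r_1,r_2$. In particular, $\operatorname{Tr}R\mathcal T(R)=1$.

With $\mathcal E'$ formed from $\mathcal E_1$ as in Appendix A.3, fix $t\in[1,1/c]$ and consider

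$$\xi\mapsto\mathcal T\big(ct+\mathcal E'^\dagger[\Xi]\big),\qquad\Xi=\frac{\omega}{c\omega+\mathcal E'[\xi]}.$$

This maps the interval $c\,\mathcal T(\mathbb 1)\le\xi\le\mathcal T(\mathbb 1)/c$ to itself. The output algebra is commutative, so the argument for (A3) applies and the iterates converge to a fixed point $\xi_t$.

If $t$ and $t'$ are within a factor $\lambda$, then by induction so are the corresponding iterates from a common starting point. The same then holds for their limits and for the functions $\Xi_t,\Xi_{t'}$. Thus $t\mapsto\max\{1,\operatorname{Tr}\omega\Xi_t\}$ is a continuous self-map of $[1,1/c]$, and it has a fixed point. At that point, the calculation (A1) gives

$$\xi=\mathcal T(R),\qquad R=\mathcal E_1^\dagger[\Xi],\qquad\Xi\,\mathcal E_1[\xi]=\omega.$$

Choose a measurable unitary $U$ with $UR^{1/2}\xi R^{1/2}U^\dagger=\rho$. Then $\alpha=UR^{1/2}$ and $\beta=\sqrt\Xi$ satisfy (8). The operator $\alpha$ is invertible because $R\ge c$. The function $\beta$ is invertible because $\omega$ is regular and $\mathcal E_1[\xi]$ is bounded.

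### 2. Hermitian Bridges Need Not Exist

Take the regular state $\rho=\pi_D$. The output of a Hermitian bridge from $\rho$ is $\Xi\,\mathcal E_1[\xi]$, where $\xi=D_\rho(\mathcal E_1^\dagger[\Xi])$. This output is unchanged by rescaling $\Xi$, so we may write $\Xi=(z/\zeta)\oplus y$ with $\bar z=1$. Then

$$\mathcal E_1^\dagger[\Xi]=\Lambda z+J,\qquad J=\varepsilon\mathbb 1+yQ.$$

Let $W$ be formed as in Lemma 4 under the rule $D$. Then $\xi=W/M$, and the output is

$$\frac1M\Big(z\,(\Lambda^\dagger W+\varepsilon\operatorname{Tr}W)\ \oplus\ y\operatorname{Tr}QW\Big).$$

If $y\le\varepsilon$, Lemma 4 puts this state at distance at least $\delta/M$ from $(q/M)\oplus0$.

If $y>\varepsilon$, use $\frac12\le Q\le1$ and Jensen's inequality for the guard with $a=1/K$. They give

$$y\operatorname{Tr}QW\ge\frac{yH}{2(1+\varepsilon+y)}\ge\frac{\varepsilon H}{2(1+2\varepsilon)}.$$

So the outputs of all Hermitian bridges from $\rho$ avoid a fixed neighbourhood of $(q/M)\oplus0$. That neighbourhood contains regular states. ∎
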